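# Meeting a Common Deadline by Doubling a Fleet of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the vertices of a symmetric metric space can be covered by $k$ paths that start at a depot and have length at most $D$. How many such paths are needed if they must be found in polynomial time? For every fixed $k$, we show that $2k$ paths can be found, and that finding $2k-1$ is NP-hard. Earlier published bounds were 14 for $k=1$ and $O(k^2)$ in general. The same threshold holds for closed tours, and the algorithm allows each vehicle its own depot and deadline.

The main step concerns the *excess* of a path, which is its length minus the distance between its ends. For a fixed number of paths with given ends that cover all vertices, we approximate the excesses of all paths simultaneously within a factor $3/2+\epsilon$, however different these excesses are. The degree of the polynomial running time depends on $k$ and $\epsilon$.

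## 1 Introduction

A dispatcher who must serve all customers before a deadline may know that the fleet is large enough, and still be unable to compute suitable routes. If the deadline cannot be moved, the remedy is to add vehicles. We determine exactly how many must be added to a fleet of fixed size.

Minimizing the number of vehicles under a length bound was studied by Li et al. [7]. Nagarajan and Ravi [10] gave an $O(\log D)$-approximation for deadline $D$. They also introduced a promise problem, in which one vehicle is known to suffice, and solved it with 14 vehicles. Friggstad and Swamy [6] later obtained an $O(\min\{OPT,\log D/\log\log D\})$-approximation. When $k$ vehicles suffice this uses $O(k^2)$ vehicles, which is the best published bound in terms of $k$ alone that we know of.

For a fixed number of paths, total length is well understood. Building on Traub, Vygen and Zenklusen [14], Traub and Vygen [13] showed that it can be approximated essentially as well as TSP. This does not settle a hard deadline, because a vehicle with a distant customer may have almost no time to spare. The relevant quantity is the excess of a path, introduced by Blum et al. [3] and called regret in [6]. For $k$ paths from one depot, the maximum excess has an $O(k^2)$-approximation [6]. For fixed $k$, a recent result of Li [8] on directed metrics, applied to the regret metric of [6], approximates the *sum* of the excesses within a constant. Neither guarantee protects a vehicle whose excess is far smaller than that of the others.

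**Problem definition:** Let $(V,d)$ be a symmetric metric on $n$ vertices, with integer distances. Vertices at distance zero are identified. A *walk* $W$ is a nonempty sequence of vertices, and $d(W)$ is its length. If $W$ goes from $a$ to $b$, its *excess* is $\mathrm{ex}(W)=d(W)-d(a,b)$. Since repeated vertices can be short-cut, we call any walk starting at $r$ an *$r$-path*, and we call it an *$r$-tour* if it also ends at $r$. In the *$OPT=k$ promise problem*, we are given a depot $r$ and a deadline $D$ such that $k$ $r$-paths of length at most $D$ cover $V$. We have to cover $V$ with few $r$-paths of length at most $D$.

Throughout, $\alpha\in[1,2]$ is the ratio of a deterministic polynomial time algorithm for metric TSP. One may take $\alpha=3/2$ [4,12].

**Our results:** For every fixed $k$, we solve the $OPT=k$ promise problem in polynomial time with $2k$ vehicles (Section 2). This is optimal for every $k$ unless P = NP. Both statements also hold for tours. The case $k=1$ turns out to be elementary, so the content lies in $k\ge2$.

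The algorithm rests on a simultaneous $(\alpha+\epsilon)$-approximation for the excesses of a fixed number of paths that cover $V$ (Sections 3–5). For fixed $k$, this also gives an $(\alpha+\epsilon)$-approximation for the maximum excess. The degree of our running time grows rapidly with $k$ and $1/\epsilon$. In contrast to [6], we obtain nothing when $k$ is part of the input.

We use several known ideas. Cutting a solution along balls goes back to [3], and tour splitting to [5]. Lemma 4 and Section 5.1 adapt the iterative scheme of [13,14] so that each vehicle is accounted for separately. As in [8], the algorithm is a single dynamic program and the decomposition appears only in the analysis. Cost vectors are rounded as in [11].

Two further steps take us from length to excess. First, a solution can be decomposed until the remaining length is proportional to its excess (Lemma 5). For this we extend to nearly shortest paths the planar projection that Bentert et al. [2] used for disjoint shortest paths; see also [1,9]. Second, vehicles of large excess take over the work of nearby vehicles of small excess, which permits an induction on the number of vehicles (Section 5.2).

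## 2 The $OPT=k$ Promise Problem

In this section we solve the promise problem using the following theorem, which is proved in the rest of the paper. Given pairs $(s_1,t_1),\dots,(s_k,t_k)$, a *cover* is a tuple of $s_i$-$t_i$ walks that together visit all of $V$.

**Theorem 1.** *Fix $k$ and $\epsilon>0$. Given a metric and $k$ pairs of vertices, one can compute in polynomial time a list of covers with the following property. For every cover $(Q_1,\dots,Q_k)$, the list contains a cover $(P_1,\dots,P_k)$ such that*
$$\mathrm{ex}(P_i)\le(\alpha+\epsilon)\,\mathrm{ex}(Q_i)\qquad\text{for all } i.$$

Trying all $n^k$ choices of end vertices gives an immediate consequence.

**Corollary 2.** *For fixed $k$ and $\epsilon>0$, there is an $(\alpha+\epsilon)$-approximation algorithm for covering a metric by $k$ $r$-paths so as to minimize the maximum excess.*

Nagarajan and Ravi [10, footnote 2] observed that a factor 2 for excess would give two vehicles in place of one. Theorem 1 lets us use this observation for all vehicles at once.

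**Theorem 3.** *Fix $k$. Suppose we are given depots $r_1,\dots,r_k$ and deadlines $D_1,\dots,D_k$ such that $V$ can be covered using one $r_i$-path of length at most $D_i$ for each $i$. Then one can cover $V$ in polynomial time using two such paths for each $i$. The same holds with $r_i$-tours in place of $r_i$-paths.*

**Proof:** We use Theorem 1 with $\alpha+\epsilon=2$. The algorithm tries all choices of end vertices and all covers on the resulting lists. It applies the construction below to each, and returns any feasible outcome.

*Paths.* Let the promised path $Q_i$ end at $t_i$, and let $P_i$ be its replacement. Adding the edge $(t_i,r_i)$ to $P_i$ gives a closed walk of length
$$2d(r_i,t_i)+\mathrm{ex}(P_i)\le 2d(r_i,t_i)+2\,\mathrm{ex}(Q_i)\le 2D_i .$$
One vehicle follows its longest prefix of length at most $D_i$. The other follows it backwards, and reaches all remaining vertices within length $D_i$.

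*Tours.* Consider one promised tour, with depot $r$ and deadline $D$. Let $t$ be its farthest vertex from $r$, and put $E=D-2d(r,t)$. The tour consists of two $r$-$t$ walks $A$ and $B$ with $\mathrm{ex}(A)+\mathrm{ex}(B)\le E$. We may assume that $\mathrm{ex}(B)\le E/2$.

Let $A'$ be the longest prefix of $A$ with excess at most $E/2$, and let $u$ be its last vertex. If $A'=A$, let $A''$ be the edge $(r,t)$. Otherwise let $A''$ go directly from $r$ to the vertex following $A'$, and continue along $A$. Its excess is $\mathrm{ex}(A)$ minus that of the prefix it skips, and so is less than $\mathrm{ex}(A)-E/2$. In both cases $\mathrm{ex}(A'')+\mathrm{ex}(B)\le E/2$.

Apply Theorem 1 to the $3k$ walks $A',A'',B$ obtained from all tours. The replacement of $A'$, closed by the edge $(u,r)$, has length at most $2d(r,u)+E\le D$. The replacements of $A''$ and $B$ together form a tour of length at most $2d(r,t)+E=D$. ■

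For paths and $k=1$, Theorem 1 is not needed. A minimum spanning tree has weight at most $D$, so doubling it already gives a closed walk of length at most $2D$.

The matching lower bound comes from taking $k$ copies of the usual hard instance for one vehicle (cf. [6,10]).

**Theorem 4.** *For every fixed $k\ge1$, it is NP-hard to distinguish instances with $OPT\le k$ from instances with $OPT\ge 2k$. This holds for paths and for tours, with a common depot and deadline.*

**Proof:** Take $k$ copies of a graph $G$ on $N\ge2$ vertices, and a depot at distance $N$ from every other vertex. Within a copy, adjacent vertices are at distance 1 and other pairs at distance 2. Vertices in different copies are at distance $2N$. Let $D=2N-1$ for paths and $D=3N-1$ for tours. No vehicle can visit two copies, and one vehicle can cover a copy if and only if $G$ has a Hamilton path. ■

## 3 An Algorithm for Minimum Excess Covers

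In this section we describe the algorithm behind Theorem 1. From now on $k$ is fixed and $0<\epsilon\le1$. All constants may depend on $k$.

A *basic set* is a set of the form $\{v: d(a,v)+d(b,v)\le\lambda\}$ or $\{v: d(a,v)-d(b,v)\le\lambda\}$, where $a,b\in V$ and $\lambda\in\mathbb R$. There are $O(n^3)$ basic sets, and they include all balls. A set is *$c$-simple* if it is a Boolean combination of at most $c$ basic sets. For constant $c$, these sets can be listed in polynomial time.

A *routing* $Q$ is a nonempty collection of walks, each having a *color* in $\{1,\dots,k\}$. The color records the vehicle to which the walk belongs. We write $V(Q)$ for the set of vertices visited. The total length and excess of the walks of color $i$ are $d_i(Q)$ and $\mathrm{ex}_i(Q)$, and their sums over all colors are $d(Q)$ and $\mathrm{ex}(Q)$.

The *frame* of $Q$ consists of $V(Q)$ and the multiset of triples (first vertex, last vertex, color) of its walks. If $P$ and $Q$ have the same frame, then
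$$\mathrm{ex}_i(P)-\mathrm{ex}_i(Q)=d_i(P)-d_i(Q).\tag{1}$$

A *relinking* of $Q$ is obtained by adding one-vertex walks, of any colors, at vertices of $V(Q)$, and then concatenating some walks of equal color. A relinking of a relinking is again a relinking.

For each nonempty $U\subseteq V$, fix the Hamilton path obtained by opening the $\alpha$-approximate tour of $U$. A *tour split* of $U$ is obtained by breaking this path into at most $k$ disjoint subpaths and coloring them.

We define *$C$-constructible* routings recursively. Such a routing has at most $C$ walks and a $C$-simple vertex set $U$, and it is a relinking of either

- a tour split of $U$, or
- the union of two $C$-constructible routings whose vertex sets partition $U$.

Algorithm minEX, with parameters $C$ and $\mu=\epsilon/(10n)$, searches this class.

> For each nonempty $C$-simple set $U$, in order of increasing size, and each frame $F$ on $U$ with at most $C$ triples:
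>
> 1. Let $Y$ range over the tour splits of $U$, and over the unions of two stored routings whose vertex sets partition $U$.
> 2. Assign the walks of $Y$ to triples of $F$ of the same color, in every possible way and order. Each assignment gives a *candidate*, in which the walk for $(a,b,i)$ consists of $a$, the assigned walks, and $b$.
> 3. Call two candidates equivalent if, for each $i$, their values of $\mathrm{ex}_i$ are both zero or lie in the same interval $[(1+\mu)^j,(1+\mu)^{j+1})$, $j\in\mathbb Z$. Store one candidate from each class.

**Lemma 1.** *For constant $C$ and $\epsilon$, algorithm minEX runs in polynomial time. For every $C$-constructible $P$, it stores a routing $P'$ with the same frame such that $\mathrm{ex}_i(P')\le(1+\mu)^{|V(P)|}\,\mathrm{ex}_i(P)$ for all $i$.*

**Proof:** By induction, a candidate on $U$ has at most $|U|+2C(2|U|-1)$ vertex occurrences. Its excesses are therefore integers of polynomial bit length, and step 3 has polynomially many classes. The numbers of frames and tour splits are polynomial, and each $Y$ has a constant number of assignments. This gives the running time.

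We prove the guarantee by induction on $|U|$, where $U=V(P)$. Let $P$ be a relinking of $Y$, as in the definition. If $Y$ is a tour split, put $Y'=Y$. Otherwise obtain $Y'$ by replacing the two parts of $Y$ by their stored approximations. In both cases $\mathrm{ex}_i(Y')\le(1+\mu)^{|U|-1}\mathrm{ex}_i(Y)$.

A relinking increases $\mathrm{ex}_i$ by an amount that depends only on the ends of the walks involved. This amount is nonnegative by the triangle inequality. So the same relinking applied to $Y'$ has excess at most $(1+\mu)^{|U|-1}\mathrm{ex}_i(P)$ in color $i$. Short-cutting the added interior vertices gives a candidate, up to repetition of end vertices. Step 3 loses one more factor $1+\mu$. ■

It remains to show that good constructible routings exist. Consider an inequality that compares routings $P$ and $Q$ in color $i$. We call it *attainable* if for all $p$ and $b$ there is a constant $C$ with the following property. In every metric, for every routing $Q$ with at most $p$ walks and a $b$-simple vertex set, some $C$-constructible $P$ with the frame of $Q$ satisfies the inequality for all $i$.

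**Theorem 5.** *For every $\epsilon\in(0,1]$, the inequality $\mathrm{ex}_i(P)\le(\alpha+\epsilon)\,\mathrm{ex}_i(Q)$ is attainable.*

To deduce Theorem 1, take $C$ from Theorem 5 for $\epsilon/2$, $p=k$ and $b=1$. Run minEX, and output the routings stored for the frame on $V$ with triples $(s_i,t_i,i)$. The guarantee is $(\alpha+\epsilon/2)(1+\mu)^n\le(\alpha+\epsilon/2)(1+\epsilon/5)\le\alpha+\epsilon$.

## 4 Dissecting a Routing

In this section we cut a routing into pieces that the dynamic program can reassemble.

A *dissection* of $Q$ is a rooted tree of routings with root $Q$. An internal node has one or two children. They are obtained by deleting some edges from its walks and distributing the resulting subwalks, with their colors, so that the children have disjoint vertex sets. The leaves are the *pieces*, and their edges are *kept*.

A dissection has *width at most $c$* if every node has at most $c$ walks and a vertex set $V(Q)\cap S$ for some $c$-simple $S$. The number of pieces is not restricted. If the pieces are dissected further with width at most $c'$, the result has width at most $c+c'$. By the triangle inequality, the pieces $X$ satisfy
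$$\sum_X \mathrm{ex}_i(X)\le \mathrm{ex}_i(Q).\tag{2}$$

**Lemma 2.** *Let $V(Q)$ be $b$-simple, let $Q$ have a dissection of width at most $c$, and let $C\ge b+c$. Suppose each piece $X$ has a $C$-constructible routing $P_X$ with the same frame. Then some $C$-constructible $P$ with the frame of $Q$ satisfies, for all $i$,*
$$d_i(P)-d_i(Q)=\sum_X\big(d_i(P_X)-d_i(X)\big).$$

**Proof:** Proceed from the leaves to the root. At each node, take the union of the routings built for its children and restore the deleted edges. Since the frames agree, this is a relinking and has the frame of the node. It is $C$-constructible by the bound on the width. ■

Our first dissection separates walks that are far apart. A set of *links* for a routing is a set of edges, each joining vertices of two of its walks, that connects the walks in a tree. Links of length zero are allowed.

**Lemma 3.** *For $\delta>0$, a routing $Q$ with at most $p$ walks has a dissection of width at most $p+p/\delta$ that deletes no edge, and whose pieces have links of total length at most $\delta\,d(Q)$.*

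**Proof:** Let $\theta=\delta\,d(Q)/p$. Call two walks adjacent if they have vertices within distance $\theta$ of each other. The pieces are the connected components, arranged as the leaves of any binary tree. They need fewer than $p$ links in total, each of length at most $\theta$.

On each walk, mark the first vertex, and then each vertex at which the length travelled since the previous mark exceeds $\theta$. There are at most $p+p/\delta$ marks. The vertex set of any union of components is the intersection of $V(Q)$ with the union of the balls of radius $\theta$ around its marks. This bounds the width. ■

The other dissections come from chains of sets. An edge *crosses* $S$ if exactly one of its ends is in $S$; edges are counted with multiplicity. Let $Q[S]$ consist of the maximal subwalks of $Q$ inside $S$.

Suppose that $Q$ has at most $p$ walks. Let $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_m$ be $c$-simple sets, each crossed by at most $M$ edges of $Q$, with $V(Q)\subseteq U_m$. For $t=m,\dots,2$, split $Q[U_t]$ into $Q[U_{t-1}]$ and $Q[U_t\setminus U_{t-1}]$, omitting empty parts. This *chain dissection* deletes exactly the edges that cross some $U_t$. Its width is at most $\max\{2c,\,p+2M\}$, whatever the value of $m$.

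In particular, fix $z\in V$ and $M\ge1$. Call a radius *thick* if the ball of this radius around $z$ is crossed by more than $M$ edges of $Q$. *Slicing around $z$ with threshold $M$* is the chain dissection given by the balls of all other radii. It has width at most $p+2M$, and kept edges cross only balls of thick radius.

Let $\mathrm{rad}(W)$ be the largest distance from the first vertex of a walk $W$ to a vertex of $W$. Then $d(W)-\mathrm{ex}(W)\le \mathrm{rad}(W)\le d(W)$. Let $\mathrm{rad}(Q)$ be the sum of these values over the walks of $Q$.

**Lemma 4.** *For all $p$ and $\delta>0$ there is a constant $c$ such that every routing $Q$ with at most $p$ walks has a dissection of width at most $c$ that deletes length at least $\mathrm{rad}(W)-\delta\,d(Q)/p$ from each walk $W$.*

**Proof:** Let $M=\lceil p/\delta\rceil$. For each walk $W$ of $Q$ in turn, slice all current pieces around the first vertex of $W$ with threshold $M$. There are at most $p$ rounds, so the width is bounded by a constant.

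Consider the round for $W$. An edge $e$ crosses balls for a set of radii of measure at most $d(e)$. Hence the radii that are thick for some current piece $X$ have measure at most $\sum_X d(X)/M\le\delta\,d(Q)/p$. For every other radius in $[0,\mathrm{rad}(W))$, some edge of $W$ crosses the ball. This edge has been deleted by the end of the round, and the bound follows. ■

### 4.1 Keeping Only the Excess

The error in Lemma 4 is a fraction of the length, which may be far larger than the excess. The next lemma removes this difficulty.

**Lemma 5.** *For every $p$ there are constants $c$ and $K$ such that every routing $Q$ with at most $p$ walks has a dissection of width at most $c$ whose kept edges have total length at most $K\cdot\mathrm{ex}(Q)$.*

**Proof:** We may assume that there are exactly $p$ walks $W_1,\dots,W_p$. Let $a_j$ be the first vertex of $W_j$, and let $f_j=d(a_j,\cdot)$. Fix any $\rho>0$ with $\rho\ge\mathrm{ex}(Q)$. We will keep length at most $K\rho$, with $c$ and $K$ depending only on $p$. This suffices, since we can take $\rho=\mathrm{ex}(Q)$ if the excess is positive, and otherwise take $\rho<1/K$ and use integrality.

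For a function $g$ on $V$ and an edge $e=(u,v)$, write $\Delta g(e)=g(v)-g(u)$. The *drop* of $g$ along a walk is $\sum_e\max\{0,-\Delta g(e)\}$. It equals the integral over $\lambda$ of the number of downward crossings of $\{g\le\lambda\}$. Also, a walk crosses such a set upward at most once more than it crosses it downward.

For $f=d(z,\cdot)$, the *$z$-defect* of a walk is $\sum_e(d(e)-\Delta f(e))$. Every term is nonnegative. For any vertex $z'$, the triangle inequality shows that
$$\text{the drops of } f \text{ and of } f\pm d(z',\cdot)\text{ are at most the $z$-defect.}\tag{3}$$
The $a_j$-defect of $W_j$ is $\mathrm{ex}(W_j)\le\rho$. Call a walk *$z$-straight* if it or its reverse has $z$-defect at most $5\rho$. Drops and crossings of a straight walk are measured in that direction. Subwalks of $z$-straight walks are $z$-straight.

**Claim 1.** *If a routing has at most $q$ walks, all $z$-straight, then slicing it around $z$ with threshold $q$ keeps length at most $5q(q+2)\rho$.*

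Let $f=d(z,\cdot)$. A ball of thick radius is crossed twice by some walk, and hence is crossed downward. By (3), the thick radii have measure at most $5q\rho$. For one walk, the sum of $\Delta f(e)$ over the kept edges is at most the integral, over thick radii, of its number of upward crossings. This is at most $5q\rho+5\rho$. Adding the defect bounds the kept length of the walk by $5(q+2)\rho$, which proves Claim 1.

**Claim 2.** *For each $t$ there is a $4p$-simple set $S_t$ containing the vertices of $W_t$, such that:*

*(a) For each $j>t$, all visits of $W_j$ to $S_t$ lie on at most two $a_t$-straight subwalks of $W_j$, called $t$-segments.*

*(b) At most $92p^2$ edges of $W_{t+1},\dots,W_p$ cross $S_t$.*

Fix $j>t$, and map the vertices to the plane by $x=f_t+f_j$ and $y=f_t-f_j$. By (3), the drops of $x$ and $y$ along $W_t$ are at most $\rho$, and so are the drops of $x$ and $-y$ along $W_j$.

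Along $W_t$, replace both coordinates by their running maxima. Along $W_j$, replace $x$ by its running maximum and $y$ by its running minimum. No coordinate changes by more than $\rho$. Join consecutive points by line segments. Extend the first curve at both ends by rays of slope $1$, and the second by rays of slope $-1$.

The first curve runs monotonically from lower left to upper right, and the second from upper left to lower right. So they meet. Subtract constants from $x$ and $y$ so that they meet at the origin. By monotonicity, the original vertices satisfy
$$\begin{aligned}
\text{on }W_t:&\quad (x\le\rho\text{ and }y\le\rho)\ \text{ or }\ (x\ge-\rho\text{ and }y\ge-\rho),\\
\text{on }W_j:&\quad (x\le\rho\text{ and }y\ge-\rho)\ \text{ or }\ (x\ge-\rho\text{ and }y\le\rho).
\end{aligned}$$
For thresholds $\lambda_1,\dots,\lambda_4\in(\rho,2\rho]$, to be chosen below, let
$$S_{tj}=\{x\le\lambda_1,\ y\le\lambda_2\}\ \cup\ \{x>-\lambda_3,\ y>-\lambda_4\}.$$
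This set is 4-simple and contains the vertices of $W_t$. Checking the four combinations shows that every vertex of $W_j$ in $S_{tj}$ has $|x|\le2\rho$ or $|y|\le2\rho$.

The first $t$-segment of $W_j$ runs from its first to its last visit to $\{|x|\le2\rho\}$, if it has such a visit. The second is defined in the same way using $y$. Between the ends of a segment of length $L$, the function $f_j$ increases by at least $L-\rho$, while one of $f_t\pm f_j$ changes by at most $4\rho$. So $f_t$ changes by at least $L-5\rho$ in absolute value, and the segment is $a_t$-straight. Thus (a) holds for $S_t=\bigcap_{j>t}S_{tj}$, where $S_p=V$.

There are at most $2p$ $t$-segments, and they do not depend on the thresholds. By (3), each of the functions $f_t\pm f_j$ has total drop at most $10p\rho$ along all of them. Each threshold ranges over an interval of length $\rho$. By averaging, we can choose it so that the $t$-segments cross its basic set downward at most $10p$ times, and hence at most $22p$ times in all.

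An edge that crosses $S_t$ crosses one of these at most $4p$ basic sets. So at most $88p^2$ edges of $t$-segments cross $S_t$. By (a), any other edge of $W_{t+1},\dots,W_p$ that crosses $S_t$ immediately precedes or follows a $t$-segment. There are at most $4p$ such edges. This proves Claim 2.

Now let $U_t=S_1\cup\dots\cup S_t$. This set is $4p^2$-simple and contains the vertices of $W_1,\dots,W_t$. By (b), at most $92p^3$ edges of $Q$ cross it. Take the chain dissection for $U_1\subseteq\dots\subseteq U_p$.

The piece $Q[U_t\setminus U_{t-1}]$ lies in $S_t$ and consists of subwalks of $W_t,\dots,W_p$. Delete from it the edges that immediately precede or follow a $t$-segment. This leaves at most $q=5p+184p^3$ walks. Each is a subwalk of $W_t$ or of a $t$-segment, so each is $a_t$-straight. Applying Claim 1 for every $t$ gives a dissection whose width is bounded in terms of $p$, and which keeps length at most $5pq(q+2)\rho$. ■

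**Corollary 6.** *For all $p$ and $\delta>0$ there is a constant $c$ such that every routing $Q$ with at most $p$ walks has a dissection of width at most $c$ whose pieces satisfy $\sum_X d_i(X)\le\mathrm{ex}_i(Q)+\delta\,\mathrm{ex}(Q)$ for all $i$.*

**Proof:** Apply Lemma 5, and then apply Lemma 4 with parameter $\delta/K$ to each resulting piece $Y$. The length of color $i$ kept from $Y$ is at most $\mathrm{ex}_i(Y)+\delta\,d(Y)/K$. Sum over $Y$, using (2) and $\sum_Y d(Y)\le K\cdot\mathrm{ex}(Q)$. ■

## 5 Replacing the Pieces

In this section we prove Theorem 5. We first approximate the length of each color, with a small error that depends on all colors.

### 5.1 Approximating Lengths

**Lemma 6.** *For every $\epsilon>0$, the inequality $d_i(P)\le\alpha\,d_i(Q)+\epsilon\,d(Q)$ is attainable.*

**Proof:** We first show that for every $\delta>0$ the following inequality is attainable:
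$$d_i(P)\le\alpha\,d_i(Q)+7\,\mathrm{rad}(Q)+6\delta\,d(Q).\tag{4}$$
Apply Lemma 3, and let $X$ be a piece whose links have total length $\ell$. The diameter of $V(X)$ is at most $2\,\mathrm{rad}(X)+\ell$. Closing each walk by one edge and doubling the links gives a connected Eulerian multigraph of length at most $d(X)+\mathrm{rad}(X)+2\ell$. As $\alpha\le2$, the approximate tour of $V(X)$ has length at most $\alpha\,d(X)+2\,\mathrm{rad}(X)+4\ell$.

Cutting the opened tour greedily gives a tour split in which each color $i$ present in $X$ receives at most one subpath, of length at most $\alpha\,d_i(X)+2\,\mathrm{rad}(X)+4\ell$. Other colors receive none. Insert this subpath between the ends of one walk of color $i$, at an extra cost of at most twice the diameter. Join the ends of all other walks directly, at total cost at most $\mathrm{rad}(X)$.

The result $P_X$ is a relinking of the tour split, has the frame of $X$, and satisfies $d_i(P_X)\le\alpha\,d_i(X)+7\,\mathrm{rad}(X)+6\ell$. Lemma 2 now gives (4).

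Call $\beta$ *good* if $d_i(P)\le\alpha\,d_i(Q)+\beta\,d(Q)$ is attainable. By (4) with $\delta=1/6$, the value 8 is good. We show that if $\beta$ is good, then so is $\max\{\epsilon,(1-\epsilon/28)\beta\}$. A constant number of repetitions then proves the lemma.

**Case 1:** $\mathrm{rad}(Q)\le\epsilon\,d(Q)/14$. Then (4) with $\delta=\epsilon/12$ has error at most $\epsilon\,d(Q)$.

**Case 2:** $\mathrm{rad}(Q)>\epsilon\,d(Q)/14$. Lemma 4 with $\delta=\epsilon/28$ gives a dissection of constant width $c$ with $\sum_X d(X)\le(1-\epsilon/28)\,d(Q)$. If $V(Q)$ is $b$-simple, each piece has at most $c$ walks and a $(b+c)$-simple vertex set. So we may use the goodness of $\beta$ on all pieces, with one constant $C$. By Lemma 2,
$$d_i(P)-d_i(Q)\le\sum_X\big((\alpha-1)d_i(X)+\beta\,d(X)\big)\le(\alpha-1)d_i(Q)+(1-\epsilon/28)\beta\,d(Q).$$
This completes the proof. ■

### 5.2 Approximating Excesses

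**Proof of Theorem 5:** We use induction on the number of colors present in $Q$, proving the statement for all $p$ and $b$ at once. Let $R=\mathrm{ex}(Q)$ and $\eta=\epsilon/(27k)$.

Consider the $k$ disjoint open intervals $(\eta^{s+1}R/k,\ \eta^sR/k)$, for $0\le s<k$. The largest of the values $\mathrm{ex}_i(Q)$ lies in none of them. Hence some interval, say the one with index $s$, contains none of the values. Put $\delta=\eta^{s+1}/k$.

Call a color present in $Q$ *major* if $\mathrm{ex}_i(Q)\ge\eta^sR/k$, and *minor* otherwise. At least one color is major, and if $R=0$ then all are. We have
$$\delta R\le\eta\cdot\mathrm{ex}_i(Q)\ \text{ for major } i,\qquad \mathrm{ex}_i(Q)\le\delta R\ \text{ for minor } i.\tag{5}$$

Dissect $Q$ by Corollary 6, and then dissect each piece by Lemma 3, both with parameter $\delta$. Since $\delta$ takes one of $k$ fixed values, the width is at most a constant $c$. The final pieces satisfy
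$$\sum_X d_i(X)\le\mathrm{ex}_i(Q)+\delta R,\qquad \sum_X d(X)\le R+k\delta R\le2R.\tag{6}$$

Let $\sigma(X)$ be the total length of the minor walks and the links of $X$. By (5) and (6), the minor walks of all pieces have total length at most $2k\delta R$. By Lemma 3, the links have total length at most $2\delta R$. Thus
$$\sum_X\sigma(X)\le4k\delta R.\tag{7}$$

Every piece has at most $c$ walks and a $(b+c)$-simple vertex set. We define its replacement $P_X$ in two cases, and one sufficiently large constant $C$ serves for all pieces.

**Case 1:** *$X$ has no major walk.* Then $X$ has fewer colors than $Q$. By induction and (1), there is a $C$-constructible $P_X$ with the frame of $X$ such that
$$d_i(P_X)-d_i(X)\le(\alpha-1+\epsilon)\,\mathrm{ex}_i(X)\quad\text{for all } i.$$
This case cannot occur when $Q$ has one color, which starts the induction.

**Case 2:** *$X$ has a major walk.* Remove links from the tree of $X$ until each component contains exactly one major walk. In each component, take the major walk together with two copies of every minor walk and link. This multigraph is connected, and it has an Euler trail between the ends of the major walk. Give the trail the color of that walk.

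These trails form a routing $X'$ with $V(X')=V(X)$. It satisfies $d_i(X')\le d_i(X)+2\sigma(X)$ for all $i$, and $d(X')\le d(X)+2\sigma(X)$.

Apply Lemma 6 to $X'$ with error parameter $\delta$. Then, for each minor walk of $X$, add a walk of the same color that joins its ends directly. This is a relinking, so the result $P_X$ is $C$-constructible and has the frame of $X$. Using $\alpha\le2$ and $\delta\le1$, we obtain
$$\begin{aligned}
d_i(P_X)&\le d_i(X) &&\text{for minor } i,\\
d_i(P_X)&\le\alpha\,d_i(X)+6\sigma(X)+\delta\,d(X) &&\text{for major } i.
\end{aligned}$$

Now assemble $P$ by Lemma 2. A minor color $i$ gains length only in Case 1. By (2),
$$d_i(P)-d_i(Q)\le(\alpha-1+\epsilon)\,\mathrm{ex}_i(Q).$$
A major color $i$ appears only in Case 2. By (6), (7) and then (5),
$$\begin{aligned}
d_i(P)-d_i(Q)&\le(\alpha-1)\big(\mathrm{ex}_i(Q)+\delta R\big)+24k\delta R+2\delta R\\
&\le(\alpha-1)\,\mathrm{ex}_i(Q)+27k\delta R\\
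&\le(\alpha-1+\epsilon)\,\mathrm{ex}_i(Q).
\end{aligned}$$
By (1), $\mathrm{ex}_i(P)\le(\alpha+\epsilon)\,\mathrm{ex}_i(Q)$ for every color. This proves Theorem 5, and with it Theorems 1 and 3. ■
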